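# The Exact Incentive Threshold for Bandit Learning with Self-Reinforcing User Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the incentivized multi-armed bandit (MAB) model of Zhou, Liu, Dong and Deng (2021), in which users favor arms that were rewarding in the past and the agent can influence them only through payments. Their $O(\log T)$ regret and payment bounds require an incentive impact $G>1$, polynomial feedback and a known horizon $T$. We determine how weak the incentive can be. Let the feedback be $F(x)=x^\alpha$, and let $\rho$ be the ratio of the second-best mean to the best. Logarithmic regret is achievable if and only if
$$\alpha>1\qquad\text{and}\qquad G^{\alpha-1}(1+G)>\rho^\alpha(\alpha-1)^{\alpha-1}/\alpha^\alpha .$$
For $\alpha>1$, our contributions are three-fold. (i) At or below this threshold, every policy has linear regret, even with known means and an unlimited budget. (ii) Above it, we give a horizon-free policy whose regret and payment both have the optimal leading constant among consistent horizon-free policies. (iii) At relative distance $\varepsilon$ above it, there is an unavoidable additive regret of $\exp\big((\pi+o(1))\sqrt{2/((\alpha-1)\varepsilon)}\big)$, which our policy matches. The logarithmic guarantees also hold for irregular and exponential feedback.

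## 1. Introduction

On an online marketplace, good reviews attract buyers, who then write more reviews. An inferior product with a lucky start can therefore capture the market. The platform may answer with coupons, but typically only a small fraction of customers respond to one.

Zhou et al. (2021) modeled this situation as an MAB problem. In their model, an incentive of impact $G$ amounts to redirecting the user with probability $G/(1+G)$. They give two policies with $O(\log T)$ regret and payment when $F(x)=\Theta(x^\alpha)$, $\alpha>1$ and $G>1$. The last condition asks a coupon to redirect more than half of all users, and their bounds diverge as $G\downarrow1$. This leaves three questions:

- **(a)** What is the weakest incentive under which learning is possible?
- **(b)** How much regret and payment are needed at a given incentive strength?
- **(c)** How does learning break down as the incentive weakens?

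We answer them as follows.

- We identify a critical ratio $\rho_*=\rho_*(F,G)$. If $\rho<\rho_*$, a policy called Test-and-Promote has $O(\log T)$ regret and payment without knowing $T$, $F$, $G$ or the initial biases (Theorem 1). If $F$ is regularly or rapidly varying and $\rho>\rho_*$, every policy has linear regret, for any number of arms. For power feedback, the boundary case is linear too (Theorem 2).
- When given $\rho_*$, the same policy attains the exact optimal constants for regret and payment (Theorem 3). If $\rho_*<1$, the optimal regret constant is not the Lai–Robbins constant, and it can be zero.
- For power feedback, we find the blow-up of the regret at the threshold, including the constant in the exponent (Theorem 4).

## 2. Related Work

The closest work is Zhou et al. (2021), whose model we keep. Zhou et al. (2022) extended it to delayed feedback. Shah et al. (2018) introduced bandits with positive externalities, where the agent selects the arm itself. Paid exploration was studied by Frazier et al. (2014), and Wang and Huang (2018) proved a logarithmic compensation lower bound for greedy users. We know of no earlier sharp condition on incentive strength under self-reinforcing preferences.

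Our exploration test adapts the divergence tests of Honda and Takemura (2010) and Cappé et al. (2013). The regret bound in Theorem 3 uses the change of measure of Lai and Robbins (1985), restricted to a class of instances as in Graves and Lai (1997). Side information is known to permit bounded regret (Bubeck et al., 2013; Lattimore and Munos, 2014). Here the restriction comes from the user dynamics. Fan and Glynn (2021) showed that ratios of divergences govern regret tails, an idea we use in Lemma 2.

Lock-in at stable points of nonlinear urns goes back to Hill et al. (1980) and Arthur (1989), and Pemantle (1991) treated one-sided stable points. Our lower bounds need a quantitative version that holds under every control. The potential $\int_y^\infty du/F(u)$ comes from the exponential embedding (Davis, 1990; Oliveira, 2009). The inverse-square-root passage time through a saddle-node bottleneck is classical (Strogatz, 1994). We prove all the urn estimates that we use.

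## 3. System Model and Problem Statement

There are $m\ge2$ Bernoulli arms with means $1\ge\mu_1>\mu_2\ge\dots\ge\mu_m>0$. The agent knows neither the means nor their order. Put $\Delta_j=\mu_1-\mu_j$ and $\rho=\mu_2/\mu_1$. Let $T_a(t)$ and $S_a(t)$ be the number of pulls and the total reward of arm $a$ after $t$ rounds. The agent observes pulls and rewards.

**1) Preference and Bias Modeling.** Given biases $\theta_a>0$ and a nondecreasing function $F:(0,\infty)\to(0,\infty)$, the preference rates are
$$\lambda_a(t)=\frac{F(S_a(t-1)+\theta_a)}{\sum_iF(S_i(t-1)+\theta_i)}.$$

**Assumption 1.** There are $\alpha_0>1$ and $c_0\in(0,1]$ such that $F(y)\ge c_0(y/x)^{\alpha_0}F(x)$ for all $y\ge x\ge1$.

This holds if $F(x)=\Theta(x^\alpha)$ with $\alpha>1$. By iteration, it also holds if $\liminf_{x\to\infty} F(2x)/F(x)>2$.

We say that $F$ has *index* $\alpha\in(1,\infty]$ if $F(ry)/F(y)\to r^\alpha$ as $y\to\infty$ for each $r\in(0,1)$, where $r^\infty=0$. Such functions satisfy Assumption 1. For example, $e^x$ has index $\infty$.

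**2) Incentive Mechanism Modeling.** In each round the agent may make an offer on one arm, at cost $b$. Its impact $G_t=G(b,t)\in(0,\infty)$ may depend on the past. After an offer on arm $a$, the user pulls arm $i$ with probability
$$\hat\lambda_i(t)=\frac{\lambda_i(t)+G_t\mathbf 1\{i=a\}}{1+G_t}.$$
Without an offer, $\hat\lambda_i(t)=\lambda_i(t)$.

Equivalently, an offer *induces* a pull of its arm with probability $G_t/(1+G_t)$. In every other case the user makes a *spontaneous* pull drawn from $\lambda(t)$. The agent does not see which occurred.

Let $N_a(t)$, $I_a(t)$ and $Q_a(t)$ count the offers, induced pulls and spontaneous pulls of arm $a$. If $G_t\ge G$ and $p=G/(1+G)$, then
$$T_a=I_a+Q_a,\qquad \mathbb E I_a(T)\ge p\,\mathbb E N_a(T),\qquad \mathbb E Q_a(T)\le\sum_{t\le T}\mathbb E\lambda_a(t).\tag{1}$$
The middle relation is an equality if $G_t=G$.

**3) Regret Modeling.** The expected regret is $\mathbb E R_T=\sum_{j\ge2}\Delta_j\mathbb E T_j(T)$, and the payment is $B_T=b\sum_aN_a(T)$. A policy is *horizon-free* if it does not depend on $T$. We write $d(x,y)$ for the Bernoulli Kullback–Leibler divergence, with the conventions $d(x,y)=\infty$ for $y\ge1$ and $1/\infty=0$.

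## 4. Policy Design and Performance Analysis

### 4.1 The Basic Idea

Suppose that arms 1 and 2 have total rewards $x$ and $y$, that no other arm matters, and that the agent always pays for arm 1. The mean motion is
$$\rho\,\frac{dx}{dy}=G+(1+G)\frac{F(x)}{F(y)}.$$
The ratio $r=x/y$ grows when $dx/dy>r$. To recover from an arbitrary deficit, the best arm needs this at every $r\le1$.

**Definition 1 (Critical ratio).** For $G>0$, let
$$\rho_*=\min\Big\{1,\ \liminf_{y\to\infty}\ \inf_{0<r\le1}\frac{G+(1+G)F(ry)/F(y)}{r}\Big\}.$$

**Lemma 1.** *For every $F$, we have $\rho_*\ge\min\{1,G\}$, with equality if $F$ has index $\infty$. If $F$ has index $\alpha\in(1,\infty)$, then*
$$\rho_*=\min\Big\{1,\ \alpha\Big(\frac G{\alpha-1}\Big)^{1-1/\alpha}(1+G)^{1/\alpha}\Big\}.$$

### 4.2 The Test-and-Promote Policy

The policy has three modes, patterned on the three phases of Zhou et al. (2021). It selects its mode afresh in each round, so no decision is final.

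> **Policy 1: Test-and-Promote, TAP($\sigma$), with $\sigma\in(0,1]$**
>
> In round $t$, write $T_a=T_a(t-1)$ and $\hat\mu_a=S_a(t-1)/T_a$.
>
> **Initialization:** If some arm has never been pulled, make an offer on such an arm. Otherwise choose a leader $\ell\in\arg\max_a\hat\mu_a$ and set
> $$U=\{a:\ T_a<T_\ell,\ \ T_a\,d(\hat\mu_a,\hat\mu_\ell/\sigma)<\ln t\}.$$
>
> **1) Exploration:** If $U\neq\emptyset$, make an offer on a least-pulled arm of $U$.
>
> **2) Promotion:** If $U=\emptyset$ and $\sum_{a\ne\ell}T_a>t/\ln t$, make an offer on $\ell$.
>
> **3) Self-Sustaining:** Otherwise make no offer.

The default choice $\sigma=1$ uses no knowledge of the model.

**Theorem 1 (Test-and-Promote).** *Suppose that Assumption 1 holds, $G_t\ge G>0$ and $\rho<\min\{\rho_*,\sigma\}$. Then TAP($\sigma$) satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E R_T}{\ln T}\le\sum_{j\ge2}\frac{\Delta_j}{d(\mu_j,\mu_1/\sigma)},\qquad
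\limsup_{T\to\infty}\frac{\mathbb E B_T}{\ln T}\le\frac{b(1+G)}G\sum_{j\ge2}\frac1{d(\mu_j,\mu_1/\sigma)}.$$
*If $\mu_1>\sigma$, both expectations are bounded in $T$.*

**Remark 1.** Under the hypotheses of Zhou et al. (2021), Lemma 1 gives $\rho_*=1$, so TAP(1) covers all their instances. By Pinsker's inequality, both leading constants are at least 16 times smaller than those in their UCB-List bounds. Neither diverges at $G=1$. Theorem 1 also confirms their conjecture that logarithmic guarantees extend beyond polynomial feedback.

*Proof Sketch of Theorem 1.* The divergence test limits the induced pulls of inferior arms. To control the spontaneous pulls, we bound the reward of arm 1 from below and the rewards of all other arms from above. These two envelopes satisfy an inequality version of the mean motion. Since $\rho<\rho_*$, the lower envelope catches the upper one after bounded multiplicative growth. After that, Assumption 1 lets the upper envelope grow by only another bounded factor. It follows that spontaneous inferior pulls and offers on arm 1 have bounded expectation. Appendix B gives the full proof.

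### 4.3 The Limits of Incentivized Learning

**Theorem 2 (Impossibility).** *Suppose that $G_t\le G$. The following bounds hold uniformly over all policies, including those that know $T$ and all model parameters and may pay in every round.*

*(a) If $F$ has index $\alpha\in(1,\infty]$ and $\rho>\rho_*$, then $\mathbb E R_T=\Omega(T)$.*

*(b) If $F(x)=x^\alpha$ with $\alpha>1$ and $\rho=\rho_*$, then $\mathbb E R_T=\Omega(T)$.*

*(c) If $F(x)=x^\alpha$ with $0\le\alpha\le1$, then $\mathbb E R_T=\Omega(T^c)$ for some $c>0$.*

Theorems 1 and 2 and Lemma 1 give a complete criterion for power feedback.

**Corollary 1 (Threshold).** *Let $F(x)=x^\alpha$ and $G_t=G$. Logarithmic regret is achievable if and only if $\alpha>1$ and $G>G_c$, where $G_c$ is the positive solution of*
$$G_c^{\alpha-1}(1+G_c)=\rho^\alpha(\alpha-1)^{\alpha-1}/\alpha^\alpha .$$
*In that case TAP(1) achieves it with $O(\log T)$ payment.*

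*Proof Sketch of Theorem 2.* With positive probability, arm 2 gains a large early lead. Merging all its rivals into one arm can only help them, so paying for a third arm offers no escape. We construct a barrier that the merged reward never crosses, with probability bounded below under every policy. See Appendix C.

Call a policy *consistent* if $\mathbb E R_T=o(T^a)$ for every $a>0$ on every mean vector, in any order, with $\rho<\rho_*$. For power feedback, these are exactly the instances on which sublinear regret is possible.

**Theorem 3 (Optimal constants).** *Suppose that Assumption 1 holds, $G_t=G$ and $\rho<\rho_*$. Every consistent horizon-free policy satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E R_T}{\ln T}\ge\sum_{j\ge2}\frac{\Delta_j}{d(\mu_j,\mu_1/\rho_*)},\qquad
\liminf_{T\to\infty}\frac{\mathbb E B_T}{\ln T}\ge\frac{b(1+G)}G\sum_{j\ge2}\frac1{d(\mu_j,\mu_1/\rho_*)}.$$
*TAP($\rho_*$) is consistent and attains both bounds.*

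**Remark 2.** A weaker incentive lowers the optimal regret constant. The reason is that a consistent policy need not rule out alternatives with ratio above $\rho_*$, which Theorem 2 shows to be unlearnable. The payment bound uses the fact that one policy serves all horizons. We make no optimality claim about the payment of policies tuned to a known $T$.

The price of a weak incentive appears instead in the additive term.

**Theorem 4 (Near the threshold).** *Fix $\mu$, $\theta$ and $F(x)=x^\alpha$ with $\alpha>1$. Let $G_t=G>G_c$, and put*
$$\varepsilon=\rho_*/\rho-1,\qquad \kappa=\pi\sqrt{2/(\alpha-1)}.$$
*For each $\xi\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that the following holds for all $\varepsilon<\varepsilon_0$ and $T\ge1$. Every policy satisfies*
$$\mathbb E R_T\ge c\min\big\{T,\ e^{(1-\xi)\kappa/\sqrt\varepsilon}\big\},$$
*and TAP(1) satisfies*
$$\mathbb E R_T+\mathbb E B_T/b\le C\ln T+e^{(1+\xi)\kappa/\sqrt\varepsilon}.$$

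Theorems 3 and 4 are proved in Appendices D and E.

## 5. Numerical Values

The table evaluates Lemma 1; it involves no simulation.

| Feedback | $x^{1.5}$ | $x^2$ | $x^3$ | $e^x$ |
|---|---|---|---|---|
| Threshold impact for $\rho=0.6$ | 0.030 | 0.083 | 0.166 | 0.6 |
| Least $G$ sufficient for every instance | 0.118 | 0.207 | 1/3 | 1 |

The baseline experiment of Zhou et al. (2021) has $\alpha=1.5$ and means $0.3$ and $0.5$. For that instance it suffices to redirect 3% of users, whereas $G>1$ requires more than 50%.

## 6. Conclusion

For power feedback, we found the exact incentive strength needed for learning, the optimal horizon-free regret and payment above it, and the growth of the regret near it. Two cases remain open for other feedback functions: the boundary $\rho=\rho_*$, and the exact threshold when $F$ has no index.

# Supplementary Material

Write $\bar\theta=\max_a\theta_a$ and $W(t)=\sum_{j\ge2}T_j(t)$. Each arm has an i.i.d. reward sequence, and $\hat\mu_{a,s}$ is the mean of its first $s$ terms. Conditional probabilities in a round are taken given the past and that round's offer.

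## A. Proof of Lemma 1

The quotient in Definition 1 is at least $G/r\ge G$, which gives the first claim. For index $\infty$, each fixed $r<1$ gives $\rho_*\le G/r$. Letting $r\uparrow1$ gives equality.

For finite index, the nondecreasing functions $r\mapsto F(ry)/F(y)\in[0,1]$ converge pointwise to the continuous function $r^\alpha$. They therefore converge uniformly on $(0,1]$. Values $r<G$ give a quotient above 1 and can be ignored. Hence
$$\rho_*=\min\Big\{1,\ \inf_{0<r\le1}\frac{G+(1+G)r^\alpha}r\Big\}.$$
This quotient also exceeds 1 for $r\ge1$, so we may minimize over all $r>0$. The unique minimizer is
$$r_*=\Big(\frac G{(\alpha-1)(1+G)}\Big)^{1/\alpha}.$$
The minimum is $\alpha G/((\alpha-1)r_*)$, which is the stated value. Note that $r_*<1$ whenever $\rho_*<1$. ∎

## B. Proof of Theorem 1

**Fact 1.** *Let $Z_u\in\{0,1\}$ be adapted, with conditional means $q_u$. For $\eta\in(0,1]$ and $n>0$, each of the events*
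$$\Big\{\exists t:\sum_{u\le t}Z_u\ge(1+\eta)\sum_{u\le t}q_u+n\Big\},\qquad\Big\{\exists t:\sum_{u\le t}Z_u\le(1-\eta)\sum_{u\le t}q_u-n\Big\}$$
*has probability at most $e^{-\eta n}$.*

Indeed, $\exp\big(s\sum Z_u-(e^s-1)\sum q_u\big)$ is a nonnegative supermartingale. Apply the maximal inequality with $s=\pm\eta$, using $e^s-1\le s+s^2$.

### B.1 Induced pulls

Since $\rho<\sigma$, we can fix $\delta>0$ with
$$\nu:=(\mu_2+\delta)/\sigma<\mu_1-\delta.$$
Put $d_j^\delta=d\big(\mu_j+\delta,(\mu_1-\delta)/\sigma\big)\in(0,\infty]$. For an integer $n\ge10$, let $\mathcal E_n$ be the event that both of the following hold:

- **(E1)** $|\hat\mu_{a,s}-\mu_a|\le\delta$ for all $a$ and all $s\ge n/2$.
- **(E2)** $s\,d(\hat\mu_{1,s},\nu)<\ln n$ for all $s\ge1$ with $\hat\mu_{1,s}\le\nu$.

Call arm $a$ *small* in round $t$ if $T_a(t-1)<n/2$.

**Lemma 2.** *There are $\gamma>1$ and $C$ such that $\mathbb P(\mathcal E_n^c)\le Cn^{-\gamma}$. On $\mathcal E_n$:*

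*(i) in each round $t>n$, either a small arm receives an offer, or arm 1 is the leader and is not small;*

*(ii) $I_j(t)\le n+1+\ln t/d_j^\delta$ for all $j\ge2$ and $t\ge1$.*

*Proof.* By Hoeffding's inequality, (E1) fails with probability exponentially small in $n$. If $\mu_1=1$, then (E2) always holds. Otherwise put $D=d(\nu,\mu_1)$ and $\gamma=1+D/(2d(0,\nu))$. The function $x\mapsto d(x,\mu_1)-d(x,\nu)$ is affine and decreasing. Hence, for $x\le\nu$,
$$d(x,\mu_1)\ge d(x,\nu)+D\ge\gamma\,d(x,\nu)+D/2.$$
Chernoff's bound gives $\mathbb P\big(\hat\mu_{1,s}\le\mu_1,\ s\,d(\hat\mu_{1,s},\mu_1)\ge z\big)\le e^{-z}$. So (E2) fails with probability at most $n^{-\gamma}\sum_{s\ge1}e^{-sD/2}$.

(i) Suppose that no small arm receives an offer in round $t>n$. Then initialization is over and $U$ contains no small arm.

If the leader were small, every member of $U$ would be small, so $U$ would be empty. The other arms would have at least $(t-1)/2>t/\ln t$ pulls, so the leader would receive an offer. Thus the leader is not small.

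If $\ell\ne1$, then $\hat\mu_1\le\hat\mu_\ell\le\mu_2+\delta<\mu_1-\delta$. By (E1), arm 1 is small, so $T_1<T_\ell$. Since $\hat\mu_1\le\hat\mu_\ell/\sigma\le\nu$, (E2) gives
$$T_1d(\hat\mu_1,\hat\mu_\ell/\sigma)\le T_1d(\hat\mu_1,\nu)<\ln t.$$
The small arm 1 then belongs to $U$, a contradiction.

(ii) Suppose that arm $j\ge2$ receives an offer in a round $u>n$. By (i), either $j$ is small, or $j\in U$, the leader is arm 1, and both estimates are accurate to within $\delta$. Thus $T_j(u-1)\le\max\{n/2,\ln u/d_j^\delta\}$. Apply this to the last offer on $j$ up to time $t$. If there is no such offer after round $n$, then $I_j(t)\le n$. ∎

Since $\gamma>1$, the least $n\ge10$ for which $\mathcal E_n$ holds has finite mean. Therefore
$$\mathbb E I_j(T)\le\ln T/d_j^\delta+C.\tag{2}$$

### B.2 Recovery of the best arm

Set $F(x)=0$ for $x\le0$. Choose $\eta\in(0,1/2]$, $\bar y\ge1$ and a continuous function $h:[-1,1]\to(0,\infty)$ such that
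$$\rho':=\rho\,\frac{1+\eta}{1-\eta}\le\frac{1+\rho}2$$
and
$$\rho'\big(r+h(r)\big)\le\min\Big\{1,\ G+(1+G)\frac{F(ry)}{F(y)}\Big\}\qquad\text{for all }|r|\le1,\ y\ge\bar y.\tag{3}$$
Such a choice exists. Take $\eta$ small, $\rho'<\rho''<\rho_*$, and $h(r)=\max\{\min(1,G),\rho''r\}/\rho'-r$. Definition 1 then supplies $\bar y$.

Put $J=\int_{-1}^1dr/h(r)$. In the rest of Appendix B, constants may depend on $\mu,\theta,F,\sigma,\delta,\bar y$ and a positive lower bound on $G$. They do not otherwise depend on $G$, $\eta$ or $h$. Theorem 4 needs this uniformity.

**Lemma 3.** *There are $C$ and $n_0$ such that, for all integers $n\ge n_0$ and $t\le e^n$,*
$$\mathbb P\big(W(t)>Ce^Jn\big)\le Cn^{-\gamma}+Ce^{-\eta n}.$$

*Proof.* Take $n_0\ge\max\{10,\bar y,\bar\theta\}$ and consider only rounds up to $e^n$. We work on $\mathcal E_n$ and outside at most $3m$ exceptional events from Fact 1, each of probability at most $e^{-\eta n}$.

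*Step 1) Envelopes.* Fact 1 with parameter $1/2$ gives $I_j(t)\ge pN_j(t)/2-n$. By Lemma 2(ii), at most $C_1n$ offers go to inferior arms, for a constant $C_1$.

Call a round $u>n$ *regular* if no inferior arm receives an offer in it. At most $(C_1+1)n$ rounds are not regular. Let $\sum'$ denote summation over regular rounds $u\le t$. With $y_0=(C_1+3)n$, define
$$x(t)=-n-1+(1-\eta)\mu_1{\sum}'\hat\lambda_1(u),\qquad y(t)=y_0+(1+\eta)\mu_2{\sum}'\max_{j\ge2}\hat\lambda_j(u).$$
Apply Fact 1 to the rewards of each arm and to the pulls of each inferior arm, counted in regular rounds only. For all $j\ge2$ and $t\le e^n$, this gives
$$S_1(t)\ge x(t)+1,\qquad S_j(t)+\theta_j\le y(t),\qquad T_j(t)\le y(t)/\mu_2.\tag{4}$$

*Step 2) A differential inequality.* Both envelopes increase strictly in regular rounds and stay fixed in other rounds. Linear interpolation therefore defines $x$ as an increasing, piecewise linear function of $y$.

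Let $(x,y)$ lie on the segment of a regular round $t$. By (4),
$$x\le x(t-1)+1\le S_1(t-1),\qquad y\ge S_j(t-1)+\theta_j.$$
Hence $\lambda_1(t)/\lambda_j(t)\ge F(x)/F(y)$ for every $j\ge2$. There are two cases.

- If arm 1 receives an offer, then $\lambda_1+\lambda_j\le1$ gives
$$\frac{\hat\lambda_1}{\hat\lambda_j}=\frac{\lambda_1+G_t}{\lambda_j}\ge G+(1+G)\frac{\lambda_1}{\lambda_j}.$$
- If there is no offer, Lemma 2(i) shows that arm 1 is the leader and is not small. Then $W(t-1)\le t/\ln t$, and for large $n_0$,
$$S_1(t-1)\ge(\mu_1-\delta)(t-1-t/\ln t)\ge t/\ln t+\bar\theta\ge S_j(t-1)+\theta_j.$$
So $\hat\lambda_1/\hat\lambda_j=\lambda_1/\lambda_j\ge1$.

The slope of the segment is $\min_{j\ge2}\hat\lambda_1/(\rho'\hat\lambda_j)$. In both cases we obtain
$$\rho'\frac{dx}{dy}\ge\min\Big\{1,\ G+(1+G)\frac{F(x)}{F(y)}\Big\}\qquad\text{and}\qquad\rho'\frac{dx}{dy}\ge\frac{F(x)}{F(y)}.\tag{5}$$

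*Step 3) Catching up.* The ratio $r=x/y$ starts negative and is always at least $-1$. While $r\le1$, (3) and (5) give
$$\frac{dr}{d\ln y}=\frac{dx}{dy}-r\ge h(r).$$
Thus $\int_{-1}^rds/h(s)$ grows at rate at least one in $\ln y$. Either $y$ never exceeds $y_0e^J$, or the curve passes through a point $(y_1,y_1)$ with $y_1\le y_0e^J$.

*Step 4) Pulling away.* In the second case let $\Phi(y)=\int_y^\infty du/F(u)$, which is finite by Assumption 1. Integrating the second inequality of (5) from $(y_1,y_1)$ gives, for $y\ge y_1$,
$$\Phi(y_1)-\Phi(y)\le\rho'\int_{y_1}^{x}\frac{du}{F(u)}\le\rho'\Phi(y_1).$$
A change of variables and Assumption 1 now yield
$$(1-\rho')\Phi(y_1)\le\Phi(y)=\frac y{y_1}\int_{y_1}^\infty\frac{du}{F(uy/y_1)}\le c_0^{-1}\Big(\frac y{y_1}\Big)^{1-\alpha_0}\Phi(y_1).$$
Since $1-\rho'\ge(1-\rho)/2$, this forces $y\le Cy_1$. In both cases $y(t)\le Ce^Jn$, and the last inequality of (4) finishes the proof. ∎

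### B.3 Completing the proof

Fix $\beta\in(1,\min\{\gamma,\alpha_0\})$. Summing the tail bound of Lemma 3 against $n^{\beta-1}$ over $n\ge\max\{n_0,\ln t\}$ gives
$$\mathbb E\,W(t)^\beta\le Ce^{\beta J}\big(\ln^\beta(et)+\eta^{-\beta}\big).$$
Put $\tilde W_t=W(t-1)+1+\bar\theta$. For a suitable $K=Ce^J/\eta\ge1$, we then have
$$\mathbb E\,\tilde W_t^\beta\le\big(K\ln(et)\big)^\beta.\tag{6}$$

*Spontaneous pulls.* Outside an event of probability $Ce^{-ct}$, we have $\hat\mu_{1,s}\ge\mu_1/2$ for all $s\ge t/2$. If also $\tilde W_t\le\mu_1t/4$, then $T_1(t-1)\ge t/2$ and $S_1(t-1)\ge\mu_1t/4$. For $j\ge2$, Assumption 1 gives
$$\lambda_j(t)\le\frac{F(\tilde W_t)}{F(\mu_1t/4)}\le c_0^{-1}\Big(\frac{4\tilde W_t}{\mu_1t}\Big)^\beta.$$
If $\tilde W_t>\mu_1t/4$, the last expression exceeds one and still bounds $\lambda_j(t)$. By (6),
$$\mathbb E\lambda_j(t)\le C\big(K\ln(et)/t\big)^\beta+Ce^{-ct}.$$

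*Offers on arm 1.* Suppose that $t\ge10$ and $W(t-1)\le t/\ln t$. Then arm 1 is strictly the most pulled arm, so neither initialization nor exploration selects it. Promotion does not select it either. By (6) and Markov's inequality, arm 1 receives an offer in round $t\ge10$ with probability at most $(K\ln^2(et)/t)^\beta$.

Splitting the sum at $t=K\ln^2(eK)$ shows that
$$\sum_{t\ge1}\min\big\{1,(K\ln^2(et)/t)^\beta\big\}\le CK\ln^2(eK).$$
So $\mathbb E Q_j(T)$ for $j\ge2$ and $\mathbb E N_1(T)$ are at most $CK\ln^2(eK)$. Together with (1) and (2), this gives, for all $T\ge1$,
$$\mathbb E R_T\le\sum_{j\ge2}\frac{\Delta_j\ln T}{d_j^\delta}+CK\ln^2(eK),\qquad\frac{\mathbb E B_T}b\le\sum_{j\ge2}\frac{\ln T}{p\,d_j^\delta}+CK\ln^2(eK).\tag{7}$$
Divide by $\ln T$, let $T\to\infty$, and then let $\delta\downarrow0$. If $\mu_1>\sigma$, a small fixed $\delta$ makes every $d_j^\delta$ infinite, and (7) is bounded in $T$. ∎

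## C. Proof of Theorem 2

Put $Y(t)=S_2(t)+\theta_2$ and $X(t)=\sum_{i\ne2}(S_i(t)+\theta_i)$. Let $\omega_t$ be the conditional probability that $X$ increases in round $t$, divided by the conditional probability that $Y$ does. Every action gives $\hat\lambda_2\ge\lambda_2/(1+G)$, so
$$\omega_t\le\frac{1-\hat\lambda_2(t)}{\rho\,\hat\lambda_2(t)}\le\frac1\rho\Big(G+(1+G)\sum_{i\ne2}\frac{F(S_i(t-1)+\theta_i)}{F(Y(t-1))}\Big).\tag{8}$$

### C.1 A barrier valid for all policies

**Lemma 4.** *Fix $\mu,\theta,F$ and constants $r_0\in(0,1)$ and $\bar g,\bar G<\infty$. For every sufficiently large $y_0\in\theta_2+\mathbb N$, there is $c>0$ with the following property.*

*Let $G_t\le\bar G$ and $y_1\in(y_0,\infty]$. Let $r:[y_0,y_1)\to[r_0,1]$ and $g:[y_0,y_1)\to[0,\bar g]$ be nondecreasing, with $r$ continuously differentiable. Put $\phi(y)=y\,r(y)$ and suppose that:*

*(i) $\omega_t\le g(Y)$ in every round that starts with $Y\in[y_0,y_1)$ and $X\le\phi(Y)$;*

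*(ii) $\phi'(y)\ge g(y)+y^{-1/3}$ on $[y_0,y_1)$.*

*Then $\mathbb E R_T\ge c\min\{T,y_1\}$ for every policy and every $T\ge1$.*

*Proof.* Extend the policy arbitrarily beyond its horizon. With probability at least some $c_1>0$, independent of the policy, each of the first $y_0-\theta_2$ rounds yields a reward on arm 2. Condition on this event. Then $Y=y_0$ and, for large $y_0$, $X=X(0)\le\phi(y_0)$.

For each level $z_k=y_0+k<y_1$, let $Z_k$ count the rounds that start with $Y=z_k$ and $X\le\phi(z_k)$ and in which $X$ increases. Let $\mathcal H_k$ be the history up to the first time that $Y=z_k$. Then $Z_k$ is $\mathcal H_{k+1}$-measurable.

From any such state, (i) shows that the next reward goes to $X$ with probability at most $g(z_k)/(1+g(z_k))$. Given $\mathcal H_k$, the variable $Z_k$ is therefore dominated by a geometric variable of mean $g(z_k)$. In particular,
$$\mathbb E[Z_k\mid\mathcal H_k]\le g(z_k),\qquad\mathbb E[Z_k^2\mid\mathcal H_k]\le\bar g+2\bar g^2.$$

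Put $D_k=Z_k-\mathbb E[Z_k\mid\mathcal H_k]$. The martingale $\sum_{i\le k}z_i^{-2/3}D_i$ has variance $O(y_0^{-1/3})$, uniformly in $k$. For large $y_0$, Doob's inequality keeps it in $[-\frac12,\frac12]$ for all $k$ with probability at least $1/2$. On that event, summation by parts gives $\sum_{i\le k}D_i\le z_k^{2/3}$. The monotonicity of $g$ and (ii) then give
$$
\begin{aligned}
X(0)+\sum_{i\le k}Z_i&\le X(0)+\bar g+\int_{y_0}^{z_k}g(y)\,dy+z_k^{2/3}\\
&\le\phi(z_k)+X(0)+\bar g+\tfrac32y_0^{2/3}-r_0y_0\ \le\ \phi(z_k),
\end{aligned}
$$
again for large $y_0$.

Since $\phi$ is increasing, a first violation of $X\le\phi(Y)$ must be caused by an increase of $X$, at some level $z_k$. That increase and all earlier ones are counted by $Z_0,\dots,Z_k$, which contradicts the display. So $X\le\phi(Y)\le Y$ for as long as $Y<y_1$.

Now remove the conditioning, and let $\Gamma_T$ be the total reward. For $T\ge y_0$, we have shown that $Y(T)\ge\max\{y_0,\min\{y_1,\Gamma_T/2\}\}$ with probability at least $c_1/2$. Under every policy, $\Gamma_T$ dominates a $\mathrm{Bin}(T,\mu_m)$ variable. Hence $\mathbb P(\Gamma_T<\mu_mT/2)\le c_1/4$ for all $T\ge T_0$, for some $T_0\ge y_0$. Taking $y_0\ge2\theta_2$, we obtain, for $T\ge T_0$ and with probability at least $c_1/4$,
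$$T_2(T)\ge Y(T)/2\ge\min\{y_1/2,\ \mu_mT/8\}.$$
For $T<T_0$, the first round alone contributes regret at least $\Delta_2\lambda_2(1)/(1+\bar G)$. ∎

### C.2 Part (a)

Since $\rho>\rho_*$, Appendix A gives $r\in(0,1)$ and a constant $g$ with
$$\big(G+(1+G)r^\alpha\big)/\rho<g<r.$$
The convergence $F(sy)/F(y)\to s^\alpha$ is uniform on $(0,r]$, including when $\alpha=\infty$. Moreover, $\sum_is_i^\alpha\le r^\alpha$ whenever $s_i\ge0$ and $\sum_is_i\le r$. By (8), $\omega_t\le g$ whenever $X\le rY$ and $Y$ is large. Apply Lemma 4 with the constant functions $r$ and $g$, with $y_1=\infty$, and with $y_0$ large enough that $y_0^{-1/3}\le r-g$. ∎

### C.3 Part (b), and a barrier near the threshold

Let $F(x)=x^\alpha$ and $\chi=(\alpha-1)/2$. Let $G$ range over an interval $[G_c,\bar G]$ on which $\rho_*<1$. Then $\varepsilon=\rho_*/\rho-1\ge0$, and $r_*$ stays in a compact subset of $(0,1)$. The formulas of Appendix A give, for $r=r_*(1+v)$,
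$$\frac{G+(1+G)r^\alpha}\rho-r=r_*H_\varepsilon(v),\qquad H_\varepsilon(v)=(1+\varepsilon)\frac{\alpha-1+(1+v)^\alpha}\alpha-1-v.\tag{9}$$

Fix $\zeta\in(0,1)$. Taylor's formula gives $H_\varepsilon(v)=\varepsilon(1+O(v))+\chi v^2(1+O(v))$. So there is $v_0\in(0,1/2)$, independent of $G$, such that
$$(1-\zeta)(\varepsilon+\chi v^2)\le H_\varepsilon(v)\le(1+\zeta)(\varepsilon+\chi v^2)\qquad(|v|\le v_0,\ \varepsilon\ge0).\tag{10}$$
Shrink $v_0$ so that $r_*(1+v_0)\le1$ and $18\chi v_0\le1$.

Write $w=\varepsilon+\chi v^2$, and let $v(s)$ solve
$$v'=(1+2\zeta)w,\qquad v(\ln y_0)=-v_0.$$
Let $\ln y_1$ be the time at which $v$ reaches $v_0$, possibly infinite. Define
$$r(y)=r_*\big(1+v(\ln y)\big),\qquad g(y)=\big(G+(1+G)r(y)^\alpha\big)/\rho.$$
Condition (i) of Lemma 4 follows from (8) and the superadditivity of $x^\alpha$.

For condition (ii), note that $w'=2\chi vv'\ge-6\chi v_0w\ge-w/3$. Hence $w(\ln y)\ge\chi v_0^2(y_0/y)^{1/3}$. By (9) and (10),
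$$\phi'(y)-g(y)=r_*\big(v'-H_\varepsilon(v)\big)\ge\zeta r_*w\ge\zeta r_*\chi v_0^2\,(y_0/y)^{1/3}.$$
So (ii) holds for a large $y_0$ that does not depend on $G$. Lemma 4 gives
$$\mathbb E R_T\ge c\min\{T,y_1\},\qquad\ln\frac{y_1}{y_0}=\frac1{1+2\zeta}\int_{-v_0}^{v_0}\frac{dv}{\varepsilon+\chi v^2},\tag{11}$$
with $c$ independent of $G\in[G_c,\bar G]$. At $\varepsilon=0$ the integral diverges, so $y_1=\infty$. This proves (b). ∎

### C.4 Part (c)

For $0\le\alpha\le1$,
$$\lambda_2(t)\ge\frac1m\Big(\frac{Y(t-1)}{t+\bar\theta}\Big)^\alpha\ge\frac{Y(t-1)}{m(t+\bar\theta)}.$$
With $c=\mu_2/(m(1+G))$, it follows that $\mathbb E Y(t)\ge\big(1+c/(t+\bar\theta)\big)\mathbb E Y(t-1)$. Hence $\mathbb E T_2(T)\ge\mathbb E Y(T)-\theta_2=\Omega(T^c)$. ∎

## D. Proof of Theorem 3

If $\mu_1\ge\rho_*$, both lower bounds are zero. Otherwise fix $j\ge2$, $z\in(\mu_1/\rho_*,1)$ and $a\in(0,1/2)$. Let $\mathbb P'$ denote the instance in which $\mu_j$ is replaced by $z$. Its best arm is $j$ and its ratio is $\mu_1/z<\rho_*$, so consistency applies to it.

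The offers and the users' choices have the same conditional laws in both instances. The log-likelihood ratio of the observed history is therefore $\Lambda_{T_j(T)}$, where $\Lambda_s$ is the log-likelihood ratio of the first $s$ rewards of arm $j$.

Put $k_T=(1-2a)\ln T/d(\mu_j,z)$. By the strong law of large numbers,
$$\mathbb P\Big(\max_{s\le k_T}\Lambda_s>(1-a)\ln T\Big)\to0.$$
A change of measure and Markov's inequality give
$$\mathbb P\big(T_j(T)<k_T\big)\le o(1)+T^{1-a}\,\mathbb P'\big(T_j(T)<k_T\big)\le o(1)+\frac{T^{1-a}\,\mathbb E'R_T}{(z-\mu_1)(T-k_T)}\to0.\tag{12}$$
Letting $a\downarrow0$ and $z\downarrow\mu_1/\rho_*$, and summing over $j$, proves the regret bound.

For the payment, choose $q\in(0,1)$ with $(1-q)\alpha_0>1$. Consistency gives $\mathbb P(W(2^k)>2^{qk})=O(2^{-qk/2})$. The policy is horizon-free, so these events concern a single process. By the Borel–Cantelli lemma and the monotonicity of $W$, we have $W(t)=O(t^q)$ almost surely.

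Consequently $S_1(t)\sim\mu_1t$ almost surely. Assumption 1 then gives $\lambda_j(t)=O(t^{-(1-q)\alpha_0})$, which is summable. By the conditional Borel–Cantelli lemma, $Q_j(\infty)<\infty$ almost surely.

Combining this with (12), we get $\mathbb P\big(I_j(T)\ge(1-a)k_T\big)\to1$. Since $G_t=G$, (1) gives $\mathbb E N_j(T)=\mathbb E I_j(T)/p$. Taking the same limits and summing over $j$ proves the payment bound.

The final assertion is Theorem 1 with $\sigma=\rho_*$. ∎

## E. Proof of Theorem 4

We keep the notation of Appendix C.3. For fixed $v_0$, as $\varepsilon\downarrow0$,
$$\int_{-v_0}^{v_0}\frac{dv}{\varepsilon+\chi v^2}=\frac{2\arctan\big(v_0\sqrt{\chi/\varepsilon}\big)}{\sqrt{\chi\varepsilon}}=\frac{\kappa+o(1)}{\sqrt\varepsilon}.\tag{13}$$
The lower bound follows from (11) and (13) once $\zeta$ is small enough that $1/(1+2\zeta)>1-\xi$.

For the upper bound, apply Appendix B with $\sigma=1$, a fixed $\delta$, $\eta=\varepsilon^2$, $\bar y=1$ and
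$$h(r)=\frac{\min\{1,\ G+(1+G)\max(r,0)^\alpha\}}{\rho'}-r.$$
Define $\varepsilon'=\rho_*/\rho'-1$. Then $\varepsilon'\sim\varepsilon$. For small $\varepsilon$, we therefore have $\rho'<\rho_*$ and $\rho'\le(1+\rho)/2$. So $h>0$ on $[-1,1]$, and (3) holds with equality.

As $G\downarrow G_c$, the function $h$ converges uniformly to a continuous nonnegative function whose only zero is $r_*(G_c)$. The region $|r/r_*-1|>v_0$ therefore contributes $O(1)$ to $J$.

Since $G+(1+G)r_*^\alpha=\rho_*r_*<1$, we may shrink $v_0$ so that the minimum defining $h$ is its second entry on the remaining region. There, (9) with $\rho'$ in place of $\rho$ gives $h(r_*(1+v))=r_*H_{\varepsilon'}(v)$. By (10) and (13),
$$J\le O(1)+\frac{\kappa+o(1)}{(1-\zeta)\sqrt\varepsilon}.$$

The constants in (7) are uniform for $G\in[G_c,\bar G]$, and $K=Ce^J/\varepsilon^2$. Choose $\zeta$ with $1/(1-\zeta)<1+\xi$. For all sufficiently small $\varepsilon$, the additive terms in (7) then sum to at most $e^{(1+\xi)\kappa/\sqrt\varepsilon}$. ∎
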